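# Inexact proximal point methods in Banach spaces with unbounded regularization parameters, and the exact parameter condition in $L^p[0,1]$ for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Gárciga Otero studied two inexact proximal point methods with Bregman regularization in reflexive Banach spaces. Assuming bounded regularization parameters $\lambda_k$, they proved that if a maximal monotone operator has zeroes, then the iterates are bounded and their weak accumulation points are zeroes. We determine how far the assumption on $\{\lambda_k\}$ can be relaxed. Put $\alpha_{k,n}=\lambda_k^{-1}/(1+\sum_{j=k}^n\lambda_j^{-1})$. For their extragradient method, with the same regularizing functions, it suffices that $\sum\lambda_k^{-1}=\infty$ and $\liminf_n\max_{k\le n}\alpha_{k,n}>0$. In $L^p[0,1]$, $2<p<\infty$, regularized by any power $r>1$ of the norm, the conclusion holds for all operators with zeroes, for either method, if and only if $\sum\lambda_k^{-1}=\infty$ and $\liminf_n\sum_{k\le n}\alpha_{k,n}^2>0$. This condition is also necessary for $1<p<2$, and the two conditions coincide when $\inf\lambda_k>0$. In particular, and unlike in Hilbert spaces, every sequence $\lambda_k\to\infty$ fails in $L^p[0,1]$, $p\neq2$, even for exact iterations. For convex minimization we obtain a weaker condition for the extragradient method, which lets the relative error tolerances tend to one. It is necessary in $\ell_p$, with the $p$-th power of the norm, when $\inf\lambda_k>0$.

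**Keywords:** proximal point method, regularization parameters, relative error, Bregman distance, maximal monotone operator, augmented Lagrangian.

## 1 Introduction

The Proximal Point method looks for a zero of a maximal monotone operator $T$ in a Hilbert space by solving successively $\lambda_k(x^k-x^{k+1})\in T(x^{k+1})$, with $\lambda_k>0$. Rockafellar [12] proved weak convergence to a zero, when one exists, for bounded $\{\lambda_k\}$. Brézis and Lions [2] showed that $\sum\lambda_k^{-2}=\infty$ is enough, and that $\sum\lambda_k^{-1}=\infty$ is enough for subdifferentials. Large parameters are of interest because they make the subproblems better conditioned.

In a reflexive Banach space $B$ the iteration becomes
$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}),\tag{1}$$
where $f$ is a convex regularizing function [3]. Iusem and Gárciga Otero [7] extended to this setting the relative error schemes of Solodov and Svaiter [14], [15]. Their methods are Algorithms I and II of Section 3. Theorems 2 and 3 of [7] assume that $T$ has zeroes, that $f$ satisfies H1–H4 of Section 2 and that $\{\lambda_k\}$ is bounded. They conclude:

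**P1:** $\{x^k\}$ is bounded and all its weak accumulation points are zeroes of $T$.

**P2:** If $f'$ is also weak-to-weak\* continuous, then $\{x^k\}$ converges weakly to a zero of $T$.

The later results of this type known to us for general monotone operators in Banach spaces keep the bound on $\lambda_k$; see e.g. [1], [6], [8]. The Brézis–Lions theorem has recently been extended to stochastic errors in Hilbert spaces [5]. For minimization in finite dimension, Bregman methods with general step sizes are analyzed in [4] for exact iterations and in [17] for summable errors. The scheme of [15] is extended to further regularizing functions in [10].

To describe our results, put $c_k=1/\lambda_k$ and, for $0\le k\le n$,
$$\mu_{k,n}=1+\sum_{j=k}^nc_j,\qquad \alpha_{k,n}=\frac{c_k}{\mu_{k,n}},\qquad\alpha^n=(\alpha_{0,n},\dots,\alpha_{n,n}).$$
For $2\le m\le\infty$ consider the condition
$$\mathrm C(m):\qquad \sum_kc_k=\infty\quad\text{and}\quad\liminf_{n\to\infty}\|\alpha^n\|_m>0 .$$
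It becomes weaker as $m$ decreases, and every bounded $\{\lambda_k\}$ satisfies $\mathrm C(\infty)$.

In Section 3 we prove P1 and P2 for Algorithm II under H1–H4 and $\mathrm C(\infty)$. A Hölder condition on $f'$ allows a finite $m$. The same holds for Algorithm I if the Bregman distance is symmetric up to a constant, as it is for the powers of the $L^p$ norm. For subdifferentials we give a weaker condition for Algorithm II, which also admits variable tolerances.

Section 4 contains the main construction. In $L^p[0,1]$, $p\ne2$, with $f=\frac1r\|\cdot\|_p^r$, condition $\mathrm C(2)$ is necessary for P1, even for the exact iteration (1). This gives a complete description of the admissible sequences $\{\lambda_k\}$ for $p>2$. When $\inf\lambda_k>0$ the description is complete for all $p\neq2$ and, for Algorithm II, for the whole class H1–H4 (Corollary 1). Section 5 applies the results to the augmented Lagrangian methods of [7].

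Two questions are left open. For $1<p<2$ and $\inf\lambda_k=0$ we do not close the gap between $\mathrm C(2)$ and $\mathrm C(p/(p-1))$. We also make no necessity claim for general monotone operators when $f'$ is weak-to-weak\* continuous.

Some of our tools come from earlier work. The basic Bregman estimates are those of [7], [15]. Comparing the last iterate with earlier ones is a familiar device for subgradient methods [13]. The description of curves in Hilbert space by positive definite kernels goes back to [16]. The two-valued functions in Lemma 2 are of the kind used by Opial [11].

## 2 On the regularizing functions and the regularization parameters

Let $B$ be a real reflexive Banach space and let $f:B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Define
$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle,\qquad \nu_f(x,t)=\inf\{D_f(y,x):\|y-x\|=t\}.$$
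The assumptions of [7] are as follows.

**H1:** For each $x$, the function $D_f(x,\cdot)$ has bounded level sets.

**H2:** $\inf_{x\in C}\nu_f(x,t)>0$ for each bounded $C$ and each $t>0$.

**H3:** $f'$ is uniformly continuous on bounded sets.

**H4:** $f'$ maps $B$ onto $B^*$.

**H5:** $f'$ is weak-to-weak\* continuous.

In [7], $f$ may take the value $+\infty$, but H3 and H4 rule this out. Indeed, H3 would produce a subgradient at a boundary point of the domain. By H4 it would also be the derivative at an interior point, contradicting strict convexity.

We use the following facts from [7, Propositions 2, 4, 5 and formula (15)].

**F1:** Under H3, $f$ and $f'$ are bounded on bounded sets.

**F2:** Under H2, $\nu_f(x,at)\ge a\,\nu_f(x,t)$ for $a\ge1$. Also, if $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.

**F3:** For $r>1$, $f_r=\frac1r\|\cdot\|^r$ satisfies H1–H4 in every uniformly convex and uniformly smooth space. In $\ell_p$, $f_p$ satisfies H5.

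Some statements need one of two further properties.

**H6($m$):** $f'$ is Hölder continuous with exponent $1/(m-1)$ on each bounded set at positive distance from the origin. For $m=\infty$ this imposes nothing.

**H7:** There is $L$ such that $D_f(x,y)\le L\,D_f(y,x)$ for all $x,y$.

Throughout, $1<p<\infty$ and $q=p/(p-1)$.

**Proposition 1.** *In $L^p$, the function $f_r$ satisfies H7 and H6($m$) with $m=\max\{2,q\}$, for every $r>1$.*

*Proof.* We have $f_r'(x)=\|x\|^{r-p}|x|^{p-2}x$. The map $x\mapsto|x|^{p-2}x$ from $L^p$ to $L^q$ is Hölder continuous on bounded sets with exponent $\min\{1,p-1\}$. This gives H6($m$).

For $r=p$, H7 is proved in [9]. In particular it holds for the Bregman distance $D_0$ of $|t|^r/r$ on $\mathbb R$. For unit vectors $X,Y$ and $a,b\ge0$,
$$D_{f_r}(aX,bY)=D_0(a,b)+ab^{r-1}D_{f_p}(X,Y).$$
If $b/2\le a\le2b$, H7 follows term by term. Otherwise both $D_{f_r}(aX,bY)$ and $D_{f_r}(bY,aX)$ are comparable to $\max\{a,b\}^r$. □

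Comparison with the integral of $t^{-2}$ gives
$$\sum_{k=0}^{l}\frac{c_k}{\mu_{k,n}^2}\le\frac1{\mu_{l+1,n}}\le1\qquad(l\le n,\ \ \mu_{n+1,n}=1).\tag{2}$$

**Proposition 2.** *Consider the condition*

**G:** *there is $M$ such that $\lambda_k\le M$ infinitely often, and $\sum_{j\in I}c_j\le M$ for every block $I$ of consecutive indices on which $\lambda_j>M$.*

*Then G implies $\mathrm C(\infty)$. If $\inf\lambda_k>0$, then every $\mathrm C(m)$ is equivalent to G. In particular, $\mathrm C(2)$ fails when $\lambda_k\to\infty$.*

*Proof.* Assume G. Then $\sum c_k=\infty$, and the last $k\le n$ with $\lambda_k\le M$ satisfies $\alpha_{k,n}\ge1/(1+M+M^2)$.

Now suppose that $c_k\le\bar c$, that $\sum c_k=\infty$ and that G fails. For each $M$ there is a finite block on which $c_j<1/M$ and $\sum c_j>M$. Let $n$ be its last index, so that $n\to\infty$ as $M\to\infty$. By (2), the block contributes at most $1/M$ to $\|\alpha^n\|_2^2$, and the earlier indices contribute at most $\bar c/M$. Hence $\mathrm C(2)$ fails. □

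**Lemma 1.** *Let $1\le m\le\infty$. Suppose that the numbers $a_{k,n}\geq0$, $k\le n$, satisfy $\lim_na_{k,n}=0$ for each $k$ and $\liminf_n\|(a_{k,n})_k\|_m>0$. Suppose that $b_k\ge0$ and $\|(b_k)_{k\ge l}\|_m\to0$ as $l\to\infty$. Then for large $n$ there are indices $k(n)\le n$ with $k(n)\to\infty$, $a_{k(n),n}>0$ and $b_{k(n)}/a_{k(n),n}\to0$.*

*Proof.* There is $a>0$ such that, for each fixed $l$, we have $\|(a_{k,n})_{l\le k\le n}\|_m\ge a$ for all large $n$. For such $n$, some $k\in[l,n]$ has $a_{k,n}>0$ and $b_k/a_{k,n}\le\|(b_j)_{j\ge l}\|_m/a$. Let $l$ tend to infinity slowly enough with $n$. □

## 3 Inexact Proximal Point methods with unbounded parameters

Let $T:B\to\mathcal P(B^*)$ be maximal monotone. We recall the two methods of [7], now with an arbitrary positive sequence $\{\lambda_k\}$. Both start from any $x^0\in B$. We write $d_k=D_f(\tilde x^k,x^k)$.

**Algorithm I (projection method), with $\sigma\in[0,1]$.**

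1. Find $\tilde x^k$ and $e^k$ such that $v^k=\lambda_k[f'(x^k)-f'(\tilde x^k)]-e^k\in T(\tilde x^k)$ and
$$c_k\|e^k\|\le\sigma\begin{cases}d_k&\text{if }\|x^k-\tilde x^k\|<1,\\ \nu_f(x^k,1)&\text{otherwise.}\end{cases}\tag{3}$$
2. Stop if $v^k=0$ or $\tilde x^k=x^k$. Otherwise let $x^{k+1}$ minimize $D_f(\cdot,x^k)$ on $\{x:\langle v^k,x-\tilde x^k\rangle=0\}$.

**Algorithm II (extragradient method), with $\sigma\in[0,1)$.**

1. Find $\tilde x^k$, $v^k\in T(\tilde x^k)$ and $x^{k+1}$ such that
$$f'(x^{k+1})=f'(x^k)-c_kv^k,\qquad D_f(\tilde x^k,x^{k+1})\le\sigma d_k.\tag{4}$$
2. Stop if $\tilde x^k=x^k$.

If either method stops, then $\tilde x^k$ is a zero of $T$, so we consider only infinite runs. The exact iteration (1), with $\tilde x^k=x^{k+1}$, is a run of both methods for every $\sigma$.

### 3.1 Convergence analysis of Algorithm II

The definition of $D_f$ and the equation in (4) give, for all $z\in B$,
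$$D_f(z,x^{k+1})=D_f(z,x^k)+c_k\langle v^k,z-\tilde x^k\rangle+D_f(\tilde x^k,x^{k+1})-d_k.\tag{5}$$

**Theorem 1.** *Let $2\le m\le\infty$. Assume that $f$ satisfies H1–H4 and H6($m$), that $T$ has zeroes and that $\mathrm C(m)$ holds. Then every run of Algorithm II satisfies P1 and P2.*

*Proof.* Take a zero $z$ in (5). By monotonicity, $D_f(z,x^{k+1})\le D_f(z,x^k)-(1-\sigma)d_k$. Hence $D_f(z,x^k)$ converges, $\{x^k\}$ is bounded and $\sum d_k<\infty$. By F2 and (4), $\tilde x^k-x^k\to0$ and $\tilde x^k-x^{k+1}\to0$. By H3, $b_k:=c_k\|v^k\|\to0$.

Let $M$ be the diameter of $\{\tilde x^k\}$. Monotonicity gives $\langle v^j,\tilde x^k-\tilde x^j\rangle\le M\|v^k\|$. Sum (5) over the steps $j=k,\dots,n$, with $z=\tilde x^k$. Since $\mu_{k,n}\|v^k\|=b_k/\alpha_{k,n}$, we get
$$D_f(\tilde x^k,x^{n+1})\le d_k+M\frac{b_k}{\alpha_{k,n}},\qquad\|v^k\|\le\frac{b_k}{\alpha_{k,n}}.\tag{6}$$
Suppose that there are indices $k(n)\le n$ with
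$$k(n)\to\infty,\qquad b_{k(n)}/\alpha_{k(n),n}\to0.\tag{7}$$
Then (6) and F2 give $\tilde x^{k(n)}-x^{n+1}\to0$ and $v^{k(n)}\to0$. The graph of $T$ is demiclosed, so P1 follows. For $m=\infty$, Lemma 1 provides (7).

Let $m<\infty$. By (2), the indices with $c_k\le\epsilon$ contribute at most $\epsilon^{m-1}$ to $\|\alpha^n\|_m^m$. So we can fix $\epsilon>0$ such that $N=\{k:c_k>\epsilon\}$ satisfies
$$\liminf_n\|(\alpha_{k,n})_{k\in N,\,k\le n}\|_m>0.$$
The set $N$ is infinite, and $v^k\to0$ along $N$. If $\|\tilde x^k\|\to0$ along a subsequence of $N$, then $0\in T(0)$. In that case the convergent sequence $D_f(0,x^k)$ has limit zero, so $x^k\to0$ and P1 holds.

Otherwise there are $t_0,K>0$ such that, for large $k\in N$, $f'$ is Hölder continuous with constant $K$ on the ball of radius $t_0$ around $\tilde x^k$. Let $y\in\{x^k,x^{k+1}\}$ and $a=\|f'(\tilde x^k)-f'(y)\|$, which tends to zero by H3. Move from $\tilde x^k$ a distance $t\le t_0$ in a direction of steepest descent of the nonnegative function $D_f(\cdot,y)$. This gives
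$$0\le d_k-ta+Kt^{m/(m-1)}.$$
With $t=(a/2K)^{m-1}$ we get $a^m\le2(2K)^{m-1}d_k$. Thus $\sum_{k\in N}b_k^m<\infty$. Lemma 1, with the entries outside $N$ replaced by zero, provides (7). This proves P1.

For P2, let $z_1,z_2$ be weak accumulation points. Both are zeroes, so $D_f(z_1,x^k)-D_f(z_2,x^k)$ converges. Therefore $\langle f'(x^k),z_1-z_2\rangle$ converges. Under H5 this yields $\langle f'(z_1)-f'(z_2),z_1-z_2\rangle=0$, and $z_1=z_2$ by strict convexity. □

### 3.2 Convergence analysis of Algorithm I

**Theorem 2.** *Under the hypotheses of Theorem 1 and H7, every run of Algorithm I satisfies P1 and P2.*

*Proof.* We show that the run is eventually a run of Algorithm II with comparable parameters. The first part follows [7, Section 3.1].

By (3) and F2, $c_k\|e^k\|\,\|x^k-\tilde x^k\|\le d_k$. Hence
$$c_k\langle v^k,x^k-\tilde x^k\rangle=d_k+D_f(x^k,\tilde x^k)-c_k\langle e^k,x^k-\tilde x^k\rangle>0.\tag{8}$$
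The projection satisfies $\langle v^k,x^{k+1}-\tilde x^k\rangle=0$ and $f'(x^{k+1})=f'(x^k)-\hat c_kv^k$ for some real $\hat c_k$. It follows that
$$\hat c_k\langle v^k,x^k-\tilde x^k\rangle=D_f(x^{k+1},x^k)+D_f(x^k,x^{k+1}),\tag{9}$$
so $\hat c_k>0$. It also follows that
$$D_f(\tilde x^k,y)=D_f(\tilde x^k,x^{k+1})+D_f(x^{k+1},y)\quad\text{if } f'(y)\in f'(x^k)+\mathbb Rv^k.\tag{10}$$
Use (5) with $\hat c_k$ in place of $c_k$, and (10) with $y=x^k$. For each zero $z$ we obtain $D_f(z,x^{k+1})\le D_f(z,x^k)-D_f(x^{k+1},x^k)$. Thus $\{x^k\}$ is bounded, $D_f(x^{k+1},x^k)\to0$ and $x^{k+1}-x^k\to0$. By (3) and F1, $\{c_ke^k\}$ is bounded. Consequently
$$\begin{aligned}D_f(x^{k+1},\tilde x^k)&=D_f(x^{k+1},x^k)-d_k+c_k\langle e^k,x^{k+1}-\tilde x^k\rangle\\&\le D_f(x^{k+1},x^k)+c_k\|e^k\|\,\|x^{k+1}-x^k\|\to0.\end{aligned}$$
By H7 and (10), $d_k\to0$. So for large $k$ we have $\|x^k-\tilde x^k\|\le1/2$ and $c_k\|e^k\|\le d_k$.

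Define $y^k$ by $f'(y^k)=f'(x^k)-c_kv^k=f'(\tilde x^k)+c_ke^k$. For large $k$,
$$D_f(\tilde x^k,y^k)+D_f(y^k,\tilde x^k)\le d_k\|y^k-\tilde x^k\|.$$
If $\|y^k-\tilde x^k\|\ge1/2$, then F2 gives $2\nu_f(\tilde x^k,1/2)\le d_k$. By H2 this is false for large $k$. Hence $D_f(\tilde x^k,y^k)\le d_k/2$ eventually, and (10) gives
$$D_f(\tilde x^k,x^{k+1})\le d_k/2,\qquad d_k/2\le D_f(x^{k+1},x^k)\le d_k.$$
By H7, both (8) and (9) now lie in $[d_k/2,(2+L)d_k]$. So $\hat c_k/c_k$ is bounded above and away from zero, and $\{\hat c_k\}$ satisfies $\mathrm C(m)$. A tail of the run satisfies (4) with steps $\hat c_k$ and $\sigma=1/2$. Since $\mathrm C(m)$ is unaffected by dropping finitely many terms, Theorem 1 applies. □

### 3.3 The case of convex minimization

Here we replace $\sigma$ in (4) by arbitrary numbers $\sigma_k\in[0,1]$.

**Theorem 3.** *Let $f$ satisfy H1–H4. Let $T=\partial g$, where $g$ is proper, convex and lower semicontinuous and has a minimizer. If*
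$$\sum_kc_k=\infty\quad\text{and}\quad\liminf_{n\to\infty}\sum_{k=0}^n\min\{1-\sigma_k,\alpha_{k,n}\}>0,\tag{11}$$
*then every run of Algorithm II satisfies P1 and P2.*

*Proof.* Assume that $\min g=0$, and put $b_k=c_kg(\tilde x^k)+(1-\sigma_k)d_k$. By (5) and convexity,
$$D_f(z,x^{k+1})\le D_f(z,x^k)+c_kg(z)-b_k.$$
For a minimizer $z$, this shows that $D_f(z,x^k)$ converges, that $\{x^k\}$ is bounded and that $\sum b_k<\infty$. Summing over the steps $k,\dots,n$ with $z=\tilde x^k$ gives, when $\sigma_k<1$,
$$D_f(\tilde x^k,x^{n+1})+g(\tilde x^k)\le d_k+\mu_{k,n}g(\tilde x^k)\le\frac{b_k}{\min\{1-\sigma_k,\alpha_{k,n}\}}.$$
By Lemma 1 with $m=1$, the right side tends to zero along suitable indices $k(n)$. Now P1 follows from F2 and the weak lower semicontinuity of $g$. P2 follows as in Theorem 1. □

For constant $\sigma<1$, (11) reduces to $\sum c_k=\infty$, because $\sum_k\alpha_{k,n}\ge1-1/\mu_{0,n}$. For constant $\lambda_k$, it allows $\sigma_k=1-1/(k+1)$.

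## 4 On the necessity of the conditions

**Theorem 4.** *Let $B=L^p[0,1]$ with $p\ne2$, and let $f=f_r$ with $r>1$. Suppose that $\mathrm C(2)$ fails. Then there are a maximal monotone $T$ with $0\in T(0)$ and a sequence satisfying (1) which has a weak accumulation point that is not a zero of $T$.*

Together with Theorems 1 and 2 and Propositions 1 and 2, this gives our main result.

**Corollary 1.** *Fix $r>1$, one of the two algorithms and a tolerance $\sigma$ allowed for it. Call $\{\lambda_k\}$ admissible in $L^p[0,1]$ if, with $f=f_r$, P1 holds for all runs and all maximal monotone operators with zeroes.*

*i) For $2<p<\infty$, $\{\lambda_k\}$ is admissible if and only if $\mathrm C(2)$ holds.*

*ii) For $1<p<2$, $\mathrm C(q)$ is sufficient and $\mathrm C(2)$ is necessary.*

*iii) If $\inf\lambda_k>0$, then for each $p\ne2$ admissibility is equivalent to G. In this case G is also equivalent to the validity of P1 and P2 for Algorithm II for all reflexive $B$, all $f$ satisfying H1–H4 and all maximal monotone $T$ with zeroes.*

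The counterexample moves along a curve close to the unit sphere. It accelerates as it approaches an index $n$ where $\|\alpha^n\|_2$ is small, and then brakes. Each such cycle decreases the norm only slightly, so it can be repeated indefinitely. A fixed functional, nonpositive on the zeroes of $T$, takes values at least $1/2$ at the fast part of every cycle.

In Sections 4.1–4.3, $K$ and $\gamma$ denote large and small positive constants which depend only on $p$ and $r$ and may change from line to line. For functions of $(s,u)\in\mathbb R^2$ we write $h=u-s$. For real $a$ we write $a^*=|a|^{p-1}\operatorname{sign}a$.

### 4.1 A curve on the unit sphere of $L^p$

We first fix three smooth even functions $\psi$, $\chi$ and $\phi$.

Let $\psi$ be supported in $[-1/2,1/2]$, with $\|\psi\|_p=1$ and $\int\psi\cdot\int\psi^*<0$. To obtain it, take an even step function whose nonzero values are $2$ and $-1$, on sets with measures in the ratio $1:a$. Choose $a$ strictly between $2$ and $2^{p-1}$, then smooth and normalize. The function
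$$P(h)=\int\psi^*(z)\psi(z+h)\,dz$$
is smooth, even and supported in $[-1,1]$. It satisfies $P\le P(0)=1$ and $\int P<0$.

Let $\chi\geq 0$ be supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$, with $\|\chi\|_2=1$. Put
$$\Phi(h)=(1+|h|+h^2/3)\,e^{-|h|}\,(\chi*\chi)(h).$$
The Matérn function $(1+|h|+h^2/3)e^{-|h|}$ has Fourier transform $\frac{16}3(1+\xi^2)^{-3}$, and $\chi*\chi$ has a nonnegative transform. Hence
$$\widehat\Phi(\xi)\ge\gamma(1+\xi^2)^{-3}.\tag{12}$$
Expanding the exponential shows that $\Phi=A_0+A_1|h|^5$ with $A_0,A_1$ smooth.

Let $\phi$ vanish outside $(-2,2)$, with $\phi'<0$ on $(0,2)$ and $\|\phi\|_p=1$. Put
$$\rho(h)=\int\phi(z-\tfrac h2)^{p-1}\phi(z+\tfrac h2)\,dz,\qquad\kappa(h)=\int\phi(z-\tfrac h2)^{p-1}\phi(z+\tfrac h2)\sin z\,dz.$$
Both functions are smooth, $\rho$ is even and positive on $(-4,4)$, and $\kappa$ is odd. For $0<h<4$,
$$\kappa(h)=\int_0^{2-h/2}\phi_-\phi_+\,(\phi_-^{p-2}-\phi_+^{p-2})\sin z\,dz\ne0,$$
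where $\phi_\pm=\phi(z\pm h/2)$ and $\phi_->\phi_+$. Moreover $\kappa'(0)=(1-\frac p2)\int\phi^{p-1}\phi'\sin z\,dz\ne0$. Therefore $h/\kappa(h)$ is smooth on $(-4,4)$.

Finally put $\Sigma=\rho\,\Phi$. Convolutions of even unimodal functions are unimodal. So $\Sigma$ is even, nonnegative and nonincreasing on $[0,\infty)$. It is of class $C^4$ and is supported in $[-1,1]$, with $\Sigma(0)=1$ and $1-\Sigma(h)\ge\gamma\min\{h^2,1\}$.

**Lemma 2.** *There is $\epsilon>0$ with the following property. Let $\ell:\mathbb R\to\mathbb R$ and $\beta:\mathbb R\to[0,1]$ be smooth, with derivatives of orders $1,\dots,8$ bounded by $\epsilon$, and put $\omega=e^\ell$. Let $a_1<a_2<\cdots$ have gaps larger than $2$, with $\beta=0$ on each $[a_i-1,a_i+1]$. Then there are unit vectors $X(s)\in L^p[0,1]$, $s\in\mathbb R$, and $\zeta\in L^q[0,1]$ such that, with $G(s,u)=\langle f'(X(s)),X(u)\rangle$:*

*a) $\|G\|_{C^4}\le K$, and $G=0$ for $|h|\ge1$. On the diagonal, $G=1$ and $\nabla G=0$. Everywhere, $1-G\ge\gamma\min\{h^2,1\}$.*

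*b) $G=\Sigma(h)$ on $I\times I$ whenever $\beta=1$ on the open interval $I$. For all $s,u$,*
$$\omega(s)\partial_1G(s,u)+\omega(u)\partial_1G(u,s)=-\Sigma'(h)\,[\omega(s)\beta(u)-\omega(u)\beta(s)].\tag{13}$$

*c) $\langle\zeta,X(u)\rangle=0$ if $|u-a_i|\ge1$ for all $i$, and $\langle\zeta,X(u)\rangle\ge1-K|u-a_i|$ if $|u-a_i|\le1$.*

*Proof.* We define $G$ first and then construct the vectors. Call a kernel *small* if it equals $A_0+A_1|h|^5$, where $A_0,A_1$ vanish for $|h|\ge2$ and have $C^7(\mathbb R^2)$ norm at most $K\epsilon$. The constants in this proof do not depend on $\epsilon\le1$.

*Step 1: the kernel.* Choose $w\in(0,1)$ so that $\Sigma_0=wP+(1-w)\Sigma$ has integral zero. Then $\Psi(h)=\int_0^h\Sigma_0$ is odd and supported in $[-1,1]$. Each of $\Sigma,\Sigma_0,\Psi$ has the form $A_0+A_1|h|^5$, with smooth coefficients supported in $(-2,2)$. Define
$$W(s,u)=\frac{\Psi(h)}2\left[\frac{1-\beta(s)}{\omega(s)}+\frac{1-\beta(u)}{\omega(u)}\right],\qquad G(s,u)=\beta(u)\Sigma(h)+\omega(u)\,\partial_2W(s,u).$$
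Since $W$ is antisymmetric, so is $\partial_1\partial_2W$, and (b) follows. Explicitly,
$$G=\beta(u)\Sigma+\tfrac12\big[(1-\beta(s))e^{\ell(u)-\ell(s)}+1-\beta(u)\big]\Sigma_0-\tfrac12\big[\beta'+(1-\beta)\ell'\big](u)\,\Psi .$$
Thus $G=1$ on the diagonal. By (13), $\partial_1G=0$ there, and so $\partial_2G=0$ there as well. With $\theta=w(1-\beta)$ we have
$$G(s,u)=\theta(s)P(h)+(1-\theta(s))\Sigma(h)+\text{a small kernel}.\tag{14}$$
The small kernel in (14) and its derivative in $u$ vanish on the diagonal, so its modulus is at most $K\epsilon\min\{h^2,1\}$. Since $\theta\le w<1$, (a) holds for small $\epsilon$.

*Step 2: a domination estimate.* By (12), there is a separable Hilbert space $\mathcal H$ which is the closed span of unit vectors $Y(s)$ with $(Y(s),Y(u))=\Phi(h)$. Let $E=A_0+A_1|h|^5$ be symmetric, where $A_0,A_1$ vanish for $|h|\ge2$ and have $C^6$ norm at most $M$. We claim that
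$$E(s,u)=(QY(s),Y(u))\quad\text{for a self-adjoint $Q$ with }\|Q\|\le KM.\tag{15}$$
For a real test function $\varphi$, let $g=(1+\partial)^{-3}\varphi$, which is a Schwartz function. The distribution $(1-\partial_1)^3(1-\partial_2)^3E$ is the sum of two terms. One is a function bounded by $KM$ and supported in $|h|\le2$. The other is a measure on the diagonal with density bounded by $KM$. Integration by parts and (12) therefore give
$$\Big|\iint E(s,u)\varphi(s)\varphi(u)\,ds\,du\Big|\le KM\|g\|_2^2\le KM\iint\Phi(h)\varphi(s)\varphi(u)\,ds\,du .$$
Both kernels are continuous, so the inequality between the outer terms extends to finite combinations of point masses. Thus $E$ defines a bounded symmetric form on the span of the $Y(s)$, which proves (15).

*Step 3: the vectors.* Let $X_1(s)\in L^p(\mathbb R)$ be the function $y\mapsto\theta(y)^{1/p}\psi(s-y)$. Then
$$G_1(s,u):=\int X_1(s)^*X_1(u)\,dy=\int\theta(s-z)\psi^*(z)\psi(z+h)\,dz$$
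differs from $\theta(s)P(h)$ by a small kernel. Put $N(s)=(1-\|X_1(s)\|_p^p)^{1/p}$, so that $N^p\ge1-w$ and $N(s)^{p-1}N'(s)=-\partial_2G_1(s,s)$. Consider
$$E(s,u)=\frac{G(s,u)-G_1(s,u)}{N(s)^{p-1}N(u)}-\Sigma(h).$$
By (14), $E$ is small. The identities just given show that $E=\partial_2E=0$ on the diagonal, and hence also $\partial_1E=0$ there.

Divide the symmetric part of $E$ by $\rho$ and its antisymmetric part by $\kappa$. This gives
$$E=\rho(h)E_0+\kappa(h)E_1,$$
with $E_0,E_1$ symmetric and zero on the diagonal. The antisymmetric parts of both coefficients of $E$ can be divided by $h$ at the cost of one derivative. So Step 2 applies, with $M\le K\epsilon$, to $E_0$, $E_1\sin\frac{s+u}2$ and $E_1\cos\frac{s+u}2$. For small $\epsilon$ we obtain self-adjoint operators $Q_y$, norm continuous in $y\in\mathbb R$, with $\|Q_y\|\le1/2$ and
$$(Q_yY(s),Y(u))=E_0+E_1\sin\big(\tfrac{s+u}2-y\big).$$
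The vectors $(I+Q_y)^{1/2}Y(s)$ have norm one. Define $X_2(s)\in L^p(\mathbb R;\mathcal H)$ by
$$X_2(s)(y)=N(s)\,\phi(s-y)\,(I+Q_y)^{1/2}Y(s).$$
Then $X(s)=(X_1(s),X_2(s))$ is a unit vector of $L^p(\mathbb R)\oplus_pL^p(\mathbb R;\mathcal H)$. The substitution $z=\frac{s+u}2-y$ shows that the derivative of the norm at $X(s)$ in the direction $X(u)$ equals
$$G_1+N(s)^{p-1}N(u)\,[\rho\,(\Phi+E_0)+\kappa E_1]=G.$$

*Step 4: the functional.* Take independent, identically distributed random variables $\xi_i$ with $\mathbb E|\xi_i|^p=1$, $\mathbb E\xi_i^*=0$ and $\mathbb E\xi_i\ne0$. A multiple of a variable taking the values $2$ and $-1$ with odds $1:2^{p-1}$ has these properties.

Replace the restriction of $X_1(s)$ to $\bigcup_i[a_i-\frac12,a_i+\frac12]$ by the function
$$\sum_iX_1(s)(a_i+z)\,\xi_i ,$$
defined on the product of $\{|z|\le\frac12\}$ with the probability space. For each $s$ at most one term is nonzero, and $\mathbb E\,\xi_i^*\xi_j$ is $1$ for $i=j$ and $0$ otherwise. So the replacement changes neither the norms nor $G$.

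The integral of this new component of $X(u)$ is
$$w^{1/p}\,\mathbb E\xi_1\sum_i\int_{-1/2}^{1/2}\psi(u-a_i-z)\,dz.$$
Since $\int\psi\neq0$, a multiple $\zeta$ of this integral satisfies (c).

Finally, Gaussian variables embed $\mathcal H$ isometrically in an $L^p$ space. Hence the whole direct sum embeds linearly and isometrically in $L^p[0,1]$. The embedding preserves directional derivatives of the norm, and at unit vectors $f'$ is the derivative of the norm. Extend $\zeta$ by the Hahn–Banach theorem. □

### 4.2 Monotonicity of the sampled curve

Identity (13) expresses monotonicity in continuous time when $\beta/\omega$ is nondecreasing. In particular, the speed $\omega$ may grow where $\beta=0$. To absorb the error caused by discretization, we let the radius decrease slowly.

Let $\eta:[0,\infty)\to[0,\delta]$ satisfy
$$\operatorname{Lip}\eta\le\delta,\qquad\int_0^\infty\eta\le\delta,\qquad \beta'(u)-\ell'(u)\beta(u)\ge-\delta\eta(s)\quad(s,u\ge0,\ |h|\le2).\tag{16}$$
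Put $R(s)=\exp(-\int_0^s\eta)$ and $x(s)=R(s)X(s)$. Since $f'(x(s))=R(s)^{r-1}f'(X(s))$, we have
$$V(s,u):=-R(s)^{2-r}\,\partial_s\langle f'(x(s)),x(u)\rangle=R(s)R(u)\big[(r-1)\eta(s)G(s,u)-\partial_1G(s,u)\big].\tag{17}$$

**Lemma 3.** *The following holds for all $\delta>0$ below a constant depending only on $p$ and $r$. Let $0\le s_1\le u_1\le s_2\le u_2$, with $u_j-s_j\le\delta\eta(s_j)$ for $j=1,2$.  Put*
$$\Delta_1=V(s_1,u_1)-V(s_1,u_2),\qquad\Delta_2=V(s_2,u_2)-V(s_2,u_1).$$
*Then:*

*a) $V(s_j,u_j)\ge\gamma\eta(s_j)$.*

*b) $\omega(s_1)\Delta_1+\omega(s_2)\Delta_2\ge0$.*

*c) $\Delta_1\ge0$ if $[s_1,s_2]$ contains a point $b$ such that $\beta=1$ on $[b-3,b+3]$.*

*Proof.* By Lemma 2(a), $G(s_j,u_j)\ge1-K\delta$ and $|\partial_1G(s_j,u_j)|\le K\delta\eta(s_j)$. This gives (a). If $s_2-u_1\ge1$, then $V(s_1,u_2)=V(s_2,u_1)=0$, and (b) and (c) follow from (a).

We may therefore assume that $d:=u_2-s_1\le2$. Normalize $\omega(s_1)=1$, so that $\gamma\le\omega\le K$ on $[s_1,u_2]$. Put $\bar\eta=\eta(s_1)+\eta(s_2)$ and $S=(s_2-s_1)(u_2-u_1)$. For a kernel $Z$ write
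$$[Z]=Z(s_1,u_1)-Z(s_1,u_2)-Z(s_2,u_1)+Z(s_2,u_2).$$
Split $\omega(s)V=V_1+V_2$, where
$$V_1=-R(s)R(u)\omega(s)\partial_1G,\qquad V_2=g(s)R(u)G,\qquad g=(r-1)\omega R\eta.$$
For (b) we must show that $[V_1]+[V_2]\ge0$. We may assume that $S>0$.

*Estimate of $[V_1]$.* The quotient $[V_1]/S$ is the mean of $\partial_1\partial_2V_1$ over $[s_1,s_2]\times[u_1,u_2]$. This derivative is $K$-Lipschitz on $[s_1,u_2]^2$, because $G$ is bounded in $C^4$ and $R'$ is Lipschitz. So the mean differs by at most $K\delta\bar\eta$ from the mean over $[s_1,s_2]^2$. By (13) and (16), the integral over that square is
$$-R(s_1)R(s_2)\,\Sigma'(s_2-s_1)\,\omega(s_1)\omega(s_2)\left[\frac{\beta(s_2)}{\omega(s_2)}-\frac{\beta(s_1)}{\omega(s_1)}\right]\ge-K\delta\bar\eta\,(s_2-s_1)^2 .$$
Therefore
$$[V_1]\ge-K\delta\bar\eta S.\tag{18}$$

*Estimate of $[V_2]$ when $d\le d_0$.* The small constant $d_0$ will be fixed shortly. Let $\Gamma(s)$ be the mean over $u\in[u_1,u_2]$ of
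$$\partial_u\big(R(u)G(s,u)\big)=R(u)\,(\partial_2G-\eta(u)G).$$
With $g_j=g(s_j)$ and $\Gamma_j=\Gamma(s_j)$,
$$\frac{2[V_2]}{u_2-u_1}=(g_1+g_2)(\Gamma_2-\Gamma_1)+(g_2-g_1)(\Gamma_1+\Gamma_2).\tag{19}$$
By Lemma 2(a), $\partial_1\partial_2G=-\partial_2^2G\ge\gamma$ on the diagonal. For small $d_0$ and $\delta$ we therefore have $\Gamma'\ge\gamma$ on $[s_1,s_2]$. So the first term on the right of (19) is at least $\gamma\bar\eta(s_2-s_1)$.

For $s,u\in[s_1,u_2]$ we have
$$\partial_2G(s,u)=\partial_1\partial_2G(s_1,s_1)(s-u)+O(d^2),\quad R(u)=R(s_1)+O(d),\quad\eta(u)\le\bar\eta+\delta d.$$
Also $|s_1+s_2-u_1-u_2|\le\delta\bar\eta$ and $d\le s_2-s_1+\delta\bar\eta$. It follows that
$$|\Gamma_1+\Gamma_2|\le K\bar\eta+K(\delta+d_0)(s_2-s_1).$$
On the other hand, $|g_2-g_1|\le K\min\{\delta(s_2-s_1),\bar\eta\}$. So the second term in (19) has modulus at most $K(\delta+d_0)\bar\eta(s_2-s_1)$. Fix $d_0$ small enough. Then, for small $\delta$,
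$$[V_2]\ge\gamma\bar\eta S.\tag{20}$$

*Estimate of $[V_2]$ when $d_0<d\le2$.* Here $s_2-u_1\ge d_0/2$ for small $\delta$, and $e^{-\delta}\le R\le1$. By Lemma 2(a),
$$R(u_j)G(s_j,u_j)-R(u_{3-j})G(s_j,u_{3-j})\ge\gamma\qquad(j=1,2).\tag{21}$$
So (20) holds in this case too. For small $\delta$, (18) and (20) prove (b).

*Proof of (c).* If $d\le d_0$, then $\partial_2V(s_1,u)=R(s_1)R(u)[-\partial_1\partial_2G+O(\delta)]<0$ on $[u_1,u_2]$. Hence $\Delta_1\ge0$. If $d_0<d\le2$, we use (17), (21), the bound $|\partial_1G(s_1,u_1)|\le K\delta\eta(s_1)$ and Lemma 2(b). They give
$$\Delta_1\ge R(s_1)R(u_2)\,\partial_1G(s_1,u_2)=-R(s_1)R(u_2)\,\Sigma'(d)\ge0.\qquad□$$

### 4.3 The time scale and the proof of Theorem 4

Fix $\epsilon$ as in Lemma 2. Then fix $\delta$ small enough for Lemma 3, with $|r-2|\delta\le\epsilon/2$. Put $t_k=\sum_{j<k}c_j$.

**Lemma 4.** *Assume that $\sum c_k=\infty$ and $\liminf_n\|\alpha^n\|_2=0$. There exist $\ell,\beta,\{a_i\}$ as in Lemma 2, a function $\eta$ as in (16), points $0=b_0<b_1<\cdots\to\infty$, and an increasing homeomorphism $\tau$ of $[0,\infty)$, of class $C^1$ on each $[b_{i-1},b_i]$, with these properties:*

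*a) $\Pi=R^{r-2}/(\omega\tau')$ is positive, nonincreasing and constant on each $(b_{i-1},b_i)$. Also $\beta=1$ on each $[b_i-3,b_i+3]$.*

*b) The points $\bar u_k=\tau^{-1}(t_k)$ satisfy $\bar u_{k+1}-\bar u_k\le\delta\eta(s)$ for all $s\in[\bar u_k,\bar u_{k+1}]$.*

*c) $\Pi\omega\eta\ge\gamma$ on each $[a_i-2,a_i+2]$.*

*Proof.* Put $\delta_i=2^{-i}\delta/20$. On $(-\infty,0]$ take $\beta=1$ and $\ell(u)=-\epsilon u$. The interval $[b_{i-1},b_i]$ will consist of three consecutive parts. All transitions are smooth and slow enough to respect the bounds in Lemma 2.

* *The head*, whose shape depends only on $i$. It begins with $\ell'=-\epsilon$, and $\beta=1$ on its first three units. Then $\beta$ decreases, eventually exponentially, subject to $\beta'\ge-\epsilon\beta$. Once $\beta$ is small enough, it is cut off to zero on a unit interval $I_i$, on which $|\beta'|\le\delta\delta_i$. After that, $\ell'$ passes to $+\epsilon$.
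* *The body*, of adjustable length $Z\ge0$. Here $\beta=0$ and $\ell'=\epsilon$.
* *The tail*, whose shape does not depend on $i$. It begins with $[a_i-3,a_i+3]$, where $\beta=0$. Then $\ell'$ passes to $-\epsilon$. After that, $\beta$ increases to $1$ and stays there for three units.

Wherever $\beta>0$ we have $\ell'=-\epsilon$. Thus $\beta'-\ell'\beta$ is nonnegative outside the intervals $I_i$, and it is at least $-\delta\delta_i$ on $I_i$. Put
$$\eta^0(u)=\max_{i\ge1}\ \delta_i\min\Big\{1,\big(3-\operatorname{dist}(u,I_i\cup\{a_i,b_i\})\big)_+\Big\}.$$
This function is $\delta$-Lipschitz, and its integral is at most $19\sum\delta_i$. Its restriction to $[b_{i-1},b_i]$ does not depend on the later intervals. Any $\eta\ge\eta^0$ satisfies the last condition in (16).

We choose indices $n_i$ inductively, starting with $n_0=-1$, and write $\bar t_i=t_{n_i+1}$. On the $i$-th interval we will solve backwards the problem
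$$\tau''=-\big(\ell'+(r-2)\eta\big)\tau',\qquad\tau(b_i)=\bar t_i,\qquad\tau'(b_i-)=\delta_i.\tag{22}$$
For any continuous $\eta$ with values in $[0,\delta]$, the solution satisfies
$$K_i^{-1}\le\frac{\tau'}{1+\bar t_i-\tau}\le K_i,\tag{23}$$
where $K_i$ is independent of $Z$, $\eta$ and $n_i$. On the tail this holds because the length is fixed. On the body, the derivative of $\tau'$ with respect to $1+\bar t_i-\tau$ lies in $[\epsilon/2,3\epsilon/2]$, so the two quantities remain comparable. On the head, $\tau'$ changes by a factor bounded in terms of $i$, and $\tau$ changes by a similarly bounded multiple of $\tau'$.

Enlarge $K_i$ so that the total increment of $\tau$ is at most $K_i$ when $Z=0$. This increment tends to infinity with $Z$.

Now take $n_i$ with $\bar t_i-\bar t_{i-1}\ge K_i$ and with $\|\alpha^{n_i}\|_2\le1/2$ as small as required below. For $t\le\bar t_i$ put $\varsigma(t)=\log(1+\bar t_i-t)$. For $k\le n_i$ let $J_k=\varsigma([t_k,t_{k+1}])$. This interval has length $-\log(1-\alpha_{k,n_i})\le2\alpha_{k,n_i}$. Define
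$$\eta^1(t)=\max_{k\le n_i}\Big(\frac{2K_i}\delta\,\alpha_{k,n_i}-\frac\delta{K_i}\operatorname{dist}(\varsigma(t),J_k)\Big)_+ .$$
In the variable $\varsigma$, each term is a trapezoid whose height and base are at most multiples of $\alpha_{k,n_i}$ depending only on $K_i$ and $\delta$. Since $\liminf\|\alpha^n\|_2=0$, we can choose $n_i$ so that
$$\sup\eta^1\le\delta_i,\qquad K_i\int\eta^1\,|d\varsigma|\le\delta_i.\tag{24}$$

Solve (22) with $\eta(u)=\max\{\eta^0(u),\eta^1(\tau(u))\}$. This is a locally Lipschitz differential equation of linear growth, and its solution depends continuously on $Z$. By the intermediate value theorem, some $Z$ gives $\tau(b_{i-1})=\bar t_{i-1}$. This completes the inductive step.

By (23), $\eta^1\circ\tau$ is $\delta$-Lipschitz on $[b_{i-1},b_i]$. By (23) and (24), its integral there is at most $\delta_i$. Near each $b_i$, $i\ge1$, we have $\eta=\eta^0$. Thus $0\le\eta\le\delta$ and (16) holds.

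Equation (22) says that $\Pi$ is constant on each interval. By (23), $\tau'(b_i+)\ge1\ge\tau'(b_i-)$ for $i\geq 1$, which gives (a). For $n_{i-1}<k\le n_i$, (23) gives $\bar u_{k+1}-\bar u_k\le2K_i\alpha_{k,n_i}$. Then (b) follows from the definition of $\eta^1$. On $[a_i-2,a_i+2]$ we have $\tau'\le K\delta_i$ and $\eta\ge\delta_i$, which gives (c). □

*Proof of Theorem 4.* If $\sum c_k<\infty$, take $T=f'$ and $x^0\ne0$. Then $f'(x^{k+1})=f'(x^k)/(1+c_k)$. So $\{x^k\}$ converges to a nonzero multiple of $x^0$, while the only zero of $T$ is the origin.

Otherwise Lemma 4 applies. Define
$$x^k=x(\bar u_k),\qquad v^k=\lambda_k[f'(x^k)-f'(x^{k+1})].$$
By (17), for every $u\ge0$,
$$\langle v^k,x(u)\rangle=\frac1{c_k}\int_{t_k}^{t_{k+1}}\Pi(s)\,\omega(s)\,V(s,u)\,dt,\qquad s=\tau^{-1}(t).\tag{25}$$
Let $k<l$, $u_1=\bar u_{k+1}$ and $u_2=\bar u_{l+1}$. By (25), $\langle v^k-v^l,x^{k+1}-x^{l+1}\rangle$ is an average, over $s_1\in[\bar u_k,u_1]$ and $s_2\in[\bar u_l,u_2]$, of
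$$\Pi(s_2)\big[\omega(s_1)\Delta_1+\omega(s_2)\Delta_2\big]+\big(\Pi(s_1)-\Pi(s_2)\big)\,\omega(s_1)\Delta_1 .$$
Lemma 3 applies by Lemma 4(b), and shows that the first term is nonnegative. The second term vanishes unless some $b_i$ lies in $[s_1,s_2]$. In that case it is nonnegative by Lemmas 3(c) and 4(a). So the pairs $(x^{k+1},v^k)$ form a monotone set.

By (25) and Lemma 3(a), $\langle v^k,x^{k+1}\rangle\ge0$ for all $k$. If $\langle\zeta,x^{k+1}\rangle\ne0$, then $[\bar u_k,\bar u_{k+1}]\subset[a_i-2,a_i+2]$ for some $i$. In that case Lemma 4(c) gives $\langle v^k,x^{k+1}\rangle\ge\gamma$. Since $\|x^k\|\le1$, the set
$$\{(x^{k+1},v^k):k\ge0\}\cup\{(0,0),(0,\gamma_0\zeta)\}$$
is monotone for some $\gamma_0>0$. Let $T$ be a maximal monotone extension of it.

Then $0\in T(0)$, and $\{x^k\}$ satisfies (1). Because $\gamma_0\zeta\in T(0)$, every zero $z$ of $T$ satisfies $\langle\zeta,z\rangle\le0$. However, each $a_i$ lies within $\delta^2$ of some $\bar u_k$. By Lemma 2(c), with $\delta$ small, $\langle\zeta,x^k\rangle\ge1/2$ for infinitely many $k$. A weak accumulation point of these iterates is not a zero of $T$. □

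### 4.4 Necessity in convex minimization

**Theorem 5.** *Let $B=\ell_p$ with $1<p<\infty$, and let $f=f_p$. Put $g(x)=\sum_{j\ge1}2^{-j}x_j$ if $x\ge0$, and $g(x)=+\infty$ otherwise. Suppose that $\inf\lambda_k>0$ and that (11) fails. Then some run of Algorithm II for $T=\partial g$, with tolerances $\sigma_k$, has a strong accumulation point which does not minimize $g$.*

*Proof.* The only minimizer is $0$. We work with $y^k=f'(x^k)\ge0$, noting that $\|y^k\|_q^q=qD_f(0,x^k)$. The exact step leads to the vector $\hat y$ with $\hat y_j=(y_j^k-2^{-j}c_k)_+$. If $\sum c_k<\infty$, exact steps from a coordinate vector of large index converge to a nonzero point.

Otherwise choose an increasing sequence $\{n_i\}$ with
$$\sum_i\sum_{k\le n_i}\min\{1-\sigma_k,\alpha_{k,n_i}\}\le\frac1{24q},$$
and put $\bar t_i=t_{n_i+1}$. For $t\ge0$, let $i(t)$ be the least $i$ with $\bar t_i-t\ge4$. Define $j(t)\ge1$ by $2^{j(t)+1}\le\bar t_{i(t)}-t<2^{j(t)+2}$. Let $y^0$ be the coordinate vector of index $j(0)$.

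If $\|\hat y\|_q^q\ge\sigma_k\|y^k\|_q^q$, take the exact step. Otherwise take $\tilde x^k=0$, and obtain $y^{k+1}$ by raising coordinate $j(t_{k+1})$ of $\hat y$ until $\|y^{k+1}\|_q^q=\sigma_k\|y^k\|_q^q$. This step satisfies (4), since $v^k_j\le2^{-j}$ for all $j$ means that $v^k\in\partial g(0)$. In both cases $\|y^{k+1}\|_q\le1$ and
$$\|y^k\|_q^q-\|y^{k+1}\|_q^q\le\min\Big\{1-\sigma_k,\ qc_k\sum_{j:\,y_j^k>0}2^{-j}\Big\}.\tag{26}$$

Suppose that $y_j^k>0$. Let $t\le t_k$ be the last time at which coordinate $j$ was raised, counting the initial time, so that $j=j(t)$. Since then the coordinate has decreased at rate $2^{-j}$ from a value at most $1$. Hence $t_k<t+2^j$, and with $i=i(t)$,
$$2^j<\bar t_i-t_k<2^{j+2}.\tag{27}$$
In particular $k\le n_i$ and $2^{-j}c_k\le6\alpha_{k,n_i}$. Applying this to the least such $j$, we bound (26) by $12q\min\{1-\sigma_k,\alpha_{k,n_i}\}$. Summation gives $\|x^k\|_p^p=\|y^k\|_q^q\ge1/2$ for all $k$.

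For large $l$, let $k$ be the last index with $t_k\le\bar t_l-4$. Then $i\le l$ in (27), so every nonzero coordinate $j$ of $x^k$ satisfies $2^j<4+\sup_nc_n$. These iterates lie in one finite dimensional subspace. They therefore have a nonzero strong accumulation point. □

## 5 Inexact doubly augmented Lagrangian methods

Algorithms III and IV of [7, Section 4] solve a differentiable convex program (P) on $B$ with $L^p$-valued inequality constraints, together with its dual (D). Under the standing assumptions of that section, the saddle-point operator $T_L$ is maximal monotone. Its zeroes are the Karush–Kuhn–Tucker pairs, and these pairs are optimal [7, Proposition 10].

Each step of Algorithm III (respectively IV) is a step of Algorithm I (respectively II) for $T_L$, with the same $\lambda_k$ and with the regularizing function $F(x,y)=f(x)+\frac1r\|y\|_q^r$ [7, Propositions 12 and 13]. This gives the following extension of [7, Theorem 6].

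**Theorem 6.** *Assume that $f$ satisfies H1–H4, and also H7 in the case of Algorithm III. Assume that Karush–Kuhn–Tucker pairs exist and that $\mathrm C(\infty)$ holds. Then the primal-dual sequence generated by Algorithm III or IV is bounded, and all its weak accumulation points are optimal pairs for (P) and (D). If $F$ satisfies H5, the whole sequence converges weakly.*

*Proof.* By F3 and [7, Proposition 3(iii)], which states that each of H1–H4 passes to separable sums, $F$ satisfies H1–H4. By Proposition 1, $F$ satisfies H7 whenever $f$ does. Apply Theorem 2 or Theorem 1 to $T_L$. □
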